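# The Maximum Holevo Information under Pairwise Fidelity Constraints: Exact Solution and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The Holevo information of a quantum ensemble is often bounded through the pairwise fidelities of its states. The optimal bound is known for two states. Its proof rests on Uhlmann's theorem, which has no simultaneous version for many states. In this paper, we determine the largest Holevo information compatible with given lower bounds on the fidelities, for every number of states and every prior. It equals the maximum von Neumann entropy of a kernel matrix that dominates the given bounds entrywise. Real pure states attain this value, and when the constraint graph is connected they are the only maximizers, up to an isometry and a common ancilla. We solve the same problem for the sandwiched Rényi information of every order $\alpha>1$, and show that the reduction to nonnegative kernels fails for every $\alpha\in(1/2,1)$. As applications, we obtain the tight upper bound on the symmetric Holevo information of a channel in terms of its average fidelity, and a sharp multiparameter bound in terms of quantum Fisher information.

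## 1 Introduction

The Holevo information quantifies how much classical information a collection of quantum states can carry. For an ensemble $\mathcal E$ in which the density matrix $\omega_i$ occurs with probability $p_i$, $i=1,\dots,n$, it is

$$\chi(\mathcal E)=S\Big(\sum_i p_i\omega_i\Big)-\sum_i p_iS(\omega_i),$$

where $S(\omega)=-\mathrm{Tr}(\omega\log\omega)$ is the von Neumann entropy (VNE). No measurement extracts more than $\chi(\mathcal E)$ nats about the label $i$ [1].

In coding and cryptography, the states may be unknown or too large to analyze directly. One then works with the pairwise fidelities $F_{ij}=\|\omega_i^{1/2}\omega_j^{1/2}\|_1$. This leads to the question studied here: *if all we know is the prior and the bounds $F_{ij}\ge f_{ij}$, how large can $\chi$ be?*

For two states, Uhlmann's theorem [2] provides purifications with overlap $F_{12}$. Purification can only increase $\chi$, so pure states are extremal [3,4]. With more states, the optimal purifications for different pairs are generally incompatible. Fannes, de Melo, Roga and Życzkowski [5] sought a many-state extension and met a second obstacle. For $n\ge4$ the matrix $[F_{ij}]$ need not be positive semidefinite (PSD), so the natural candidate bound, the entropy of the weighted fidelity matrix, is not even defined.

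In this paper, we answer the question for all $n$ using the maximum VNE principle for kernel completion of Wu and Farnia [6]. We prove that

$$\max_{\mathcal E:\;F_{ij}\ge f_{ij}}\chi(\mathcal E)=\max\Big\{S\big([\sqrt{p_ip_j}\,K_{ij}]\big):\ K\succeq0,\ K_{ii}=1,\ K_{ij}\ge f_{ij}\Big\}.$$

The left side ranges over mixed states of every finite dimension. The right side is a convex optimization problem over real $n\times n$ matrices. The proof uses the minimax side of the principle. The optimal action in the log-loss game has a logarithm with nonnegative off-diagonal entries, and we show that the loss of any such action bounds $\chi$. No choice of purifications gives this bound in general (Section 6).

We then solve the corresponding problem for the sandwiched Rényi information of order $\alpha>1$, where the answer involves a matrix Rényi entropy. We also show that the reduction to nonnegative kernels breaks down below $\alpha=1$.

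Lastly, we give two applications. The first bounds the symmetric Holevo information of a channel by its average fidelity. The second treats families of states parametrized by a closed manifold, where the largest Holevo information at a given Fisher information turns out to be the VNE of a heat kernel.

## 2 Related Work

Jain and Nayak [3] bounded the Holevo information of two states by their fidelity. Roga, Fannes and Życzkowski [4] showed that $\chi$ is at most the entropy of the weighted Gram matrix of any purifications, which gives the tight two-state bound. The closest work to ours is [5]. For general $n$, it proves a bound by the matrix of squared fidelities when the states are pure or are qubits. For arbitrary mixed states, it gives a bound that involves multi-state quantities in addition to fidelities. It also conjectures that, for $n=3$, the entropy of the weighted fidelity matrix bounds $\chi$. That conjecture concerns exactly prescribed fidelities. Since VNE is not monotone in the overlaps [7], it differs from our question, and we neither use nor address it.

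Fidelity bounds for larger alphabets arise in polar coding. Nasser and Renes [8] proved two upper bounds on the symmetric Holevo information in terms of the average fidelity, and Mandal and Pfister [9] studied such relations for symmetric pure-state channels. Nuradha, Mishra, Leditzky and Wilde [10] compare the average fidelity with other multivariate fidelities. In the continuous setting, Górecki, Lu, Macchiavello and Maccone [11] bounded the Holevo information of a one-parameter family by its quantum Fisher information. To our knowledge, neither the extremal problem for general $n$ nor its analogue on manifolds had been solved.

Our starting point is the extension by Wu and Farnia [6] of the maximum entropy game of Grünwald and Dawid [12] to density matrices. Lemma 1 adapts their equalizer argument to inequality constraints. The other tools are also established. They are Uhlmann's parallel transport [13], the diamagnetic inequality [14], and the combination of the Gibbs principle with the Golden–Thompson inequality used by Frank and Lieb for uncertainty relations [15]. Our new step is to twist the optimal action of the game by Uhlmann's transport, which makes it apply to mixed states.

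## 3 Preliminaries

### 3.1 Ensembles and Fidelity Constraints

Logarithms are natural, $h$ is the binary entropy, and $\|A\|_s=(\mathrm{Tr}|A|^s)^{1/s}$ for $s>0$. The states of an ensemble act on a complex Hilbert space $\mathcal H$ of arbitrary finite dimension, and all $p_i$ are positive. We write $\bar\omega=\sum_ip_i\omega_i$ and

$$G(\mathcal E):=\big[\sqrt{p_ip_j}\,F_{ij}\big]_{i,j=1}^n .$$

This matrix has unit trace but may be indefinite.

A *constraint matrix* is a symmetric matrix $f$ with $f_{ii}=1$ and $0\le f_{ij}<1$ for $i\ne j$. The value $f_{ij}=0$ means that nothing is known about the pair. Excluding $f_{ij}=1$ loses nothing, since that value forces $\omega_i=\omega_j$ and the two labels can be merged. For a fixed prior $p$, an ensemble is *feasible* if $F_{ij}\ge f_{ij}$ for all $i,j$.

### 3.2 Kernel Matrices and Pure Ensembles

Define the compact convex set

$$\mathcal K_f:=\{K\in\mathbb R^{n\times n}:\ K\succeq0,\ K_{ii}=1,\ K_{ij}\ge f_{ij}\}.$$

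For small $\varepsilon>0$ it contains the positive definite matrix $K_0=(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon I$. For a probability vector $r$, let $\rho_{r,K}:=[\sqrt{r_ir_j}\,K_{ij}]$.

Each $K\in\mathcal K_f$ is the Gram matrix of real unit vectors $\psi_i$. The pure states $\psi_i\psi_i^*$ form a feasible ensemble $\mathcal E_K$. Its average state has the same nonzero spectrum as $\rho_{p,K}$, so $\chi(\mathcal E_K)=S(\rho_{p,K})$.

### 3.3 Trace Inequalities

We use the following standard facts about Hermitian matrices $A,B$.

- **Gibbs principle.** Every density matrix $M$ satisfies $S(M)+\mathrm{Tr}(MA)\le\log\mathrm{Tr}\,e^A$, with equality only for $M=e^A/\mathrm{Tr}\,e^A$.
- **Golden–Thompson.** $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}(e^Ae^B)$, with equality only if $AB=BA$ [16].
- **Araki–Lieb–Thirring.** If $A,B\succeq0$ and $q\ge1$, then $\mathrm{Tr}(A^{1/2}BA^{1/2})^q\le\mathrm{Tr}(A^qB^q)$ [17].

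The first two inequalities also hold for self-adjoint operators when $e^A$ is trace class, $B$ is bounded, and $M$ has finite rank with range in the domain of $A$. For Golden–Thompson in this setting, see [18].

## 4 Maximum Holevo Information

### 4.1 The Log-Loss Game on Kernel Matrices

Consider the game of [6] in which Nature picks $\rho$ from $\Gamma_f:=\{\rho_{p,K}:K\in\mathcal K_f\}$. The decision maker picks a density matrix $\sigma\succ0$ and pays

$$L_{\log}(\rho,\sigma):=-\mathrm{Tr}(\rho\log\sigma).$$

Unlike the entropy, this loss remains defined when its first argument is indefinite.

**Definition 1 (Admissible Matrix).** A real symmetric matrix is *admissible* if its off-diagonal entries are nonnegative.

**Lemma 1 (Equilibrium).** *The VNE has a unique maximizer $\rho^\star=\rho_{p,K^\star}$ on $\Gamma_f$. Among the elements of $\Gamma_f$, it is characterized by*

$$\rho^\star\succ0,\qquad H^\star:=\log\rho^\star\ \text{is admissible},\qquad H^\star_{ij}(K^\star_{ij}-f_{ij})=0\ \text{ for all }i,j.\tag{1}$$

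*Moreover, $(\rho^\star,\rho^\star)$ is a saddle point of the game.*

*Proof.* See Appendix A.1.

### 4.2 Admissible Actions Bound the Holevo Information

The next result extends the guarantee of an admissible action from kernel matrices to arbitrary ensembles.

**Theorem 1 (Log-Loss Bound).** *For every ensemble $\mathcal E$ and every admissible $H$,*

$$\chi(\mathcal E)\le\log\mathrm{Tr}\,e^H-\sum_{i,j}H_{ij}\sqrt{p_ip_j}\,F_{ij}=L_{\log}\Big(G(\mathcal E),\frac{e^H}{\mathrm{Tr}\,e^H}\Big).\tag{2}$$

*Proof.* See Appendix A.2.

### 4.3 Solution of the Extremal Problem

Playing the equilibrium action in Theorem 1 gives our main result.

**Theorem 2 (Maximum Holevo Information Equals Maximum VNE).** *Fix $n$, a prior $p$ and a constraint matrix $f$.*

1. *We have*

$$\max_{\mathcal E\ \mathrm{feasible}}\chi(\mathcal E)=S(\rho^\star)=\min_{H\ \mathrm{admissible}}\Big\{\log\mathrm{Tr}\,e^H-\sum_{i,j}H_{ij}\sqrt{p_ip_j}\,f_{ij}\Big\},\tag{3}$$

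   *and the maximum is attained by $\mathcal E_{K^\star}$.*

2. *Suppose that the graph of pairs with $f_{ij}>0$ is connected, and let $\psi_i\in\mathbb R^n$ have Gram matrix $K^\star$. Then the maximizers are exactly the ensembles*

$$\omega_i=V(\psi_i\psi_i^*\otimes\tau)V^*,$$

   *where the isometry $V$ and the density matrix $\tau$ do not depend on $i$.*

*Proof.* See Appendix A.3.

Consequently, (3) is the smallest upper bound on $\chi$ that depends only on the prior and the fidelities and is nonincreasing in each fidelity.

### 4.4 Beyond Holevo Information: Rényi Orders

The sandwiched Rényi divergence [19,20] gives, for $\alpha\in(1/2,1)\cup(1,\infty)$, the information measure

$$\chi_\alpha(\mathcal E):=\inf_{\sigma}\frac1{\alpha-1}\log\sum_ip_i\,\mathrm{Tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\omega_i\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha .$$

Here $\sigma\succ0$ ranges over density matrices on $\mathcal H$. For $\alpha>1$, the capacities $\sup_p\chi_\alpha$ determine the strong converse exponent of the channel $i\mapsto\omega_i$ [21]. Write $S_\beta(\rho)=\frac1{1-\beta}\log\mathrm{Tr}\,\rho^\beta$.

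**Theorem 3 (Orders above One).** *Let $\alpha>1$, $q=\frac{\alpha}{\alpha-1}$ and $\beta=\frac{\alpha}{2\alpha-1}$. For all $n$, $p$ and $f$,*

$$\max_{\mathcal E\ \mathrm{feasible}}\chi_\alpha(\mathcal E)=\max_{K\in\mathcal K_f}\chi_\alpha(\mathcal E_K)=\max_{K\in\mathcal K_f,\;r}\Big\{S_\beta(\rho_{r,K})-\log\sum_ir_i^{\,q}p_i^{1-q}\Big\},\tag{4}$$

*where $r$ ranges over probability vectors. In particular, the largest order-$\alpha$ capacity under the fidelity constraints is $\max_{K,r}S_\beta(\rho_{r,K})$.*

*Proof.* See Appendix A.4.

**Proposition 1 (Orders below One).** *For every $\alpha\in(1/2,1)$ there are $n$, $f$ and a feasible ensemble $\mathcal E$ with uniform prior such that $\chi_\alpha(\mathcal E)>\sup_{K\in\mathcal K_f}\chi_\alpha(\mathcal E_K)$.*

*Proof.* See Appendix A.5.

## 5 Applications to Coding and Estimation

### 5.1 Symmetric Holevo Information and Average Fidelity

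Let the prior be uniform, and let $\Lambda$ be the Laplacian of a graph with edge weights $c_{ij}\ge0$. For $t\ge0$, the matrix $-t\Lambda$ is admissible, so Theorem 1 gives

$$\chi(\mathcal E)\le\log\mathrm{Tr}\,e^{-t\Lambda}+\frac{2t}{n}\sum_{i<j}c_{ij}(1-F_{ij}).\tag{5}$$

If the weighted graph is vertex-transitive, then $ne^{-t\Lambda}/\mathrm{Tr}\,e^{-t\Lambda}$ has unit diagonal and nonnegative entries. The pure ensemble with this Gram matrix gives equality in (5).

**Corollary 1.** *Let $n\ge2$, let the prior be uniform, and let $\bar F$ be the average of $F_{ij}$ over $i\ne j$. With $\delta=(1-\frac1n)(1-\bar F)$,*

$$\chi(\mathcal E)\le h(\delta)+\delta\log(n-1).\tag{6}$$

*Equality holds for the pure ensemble with Gram matrix $(1-\bar F)I+\bar F\,\mathbf 1\mathbf 1^\top$.*

*Proof.* With $c_{ij}=1/n$, the right side of (5) is $\log(1+(n-1)e^{-t})+t\delta$. Its infimum over $t\ge0$ is the right side of (6), because $\delta\le1-1/n$. The stated Gram matrix, divided by $n$, has the eigenvalue $1-\delta$ once and $\delta/(n-1)$ with multiplicity $n-1$. ∎

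Thus (6) is the optimal replacement for the bounds of [8, Proposition 1], which read

$$\chi\le\min\Big\{\log\tfrac n2+\sqrt{1-\bar F^2}\,\log2,\ \ \log\Big(1+\sqrt{n^2-(1+(n-1)\bar F)^2}\Big)\Big\}.\tag{7}$$

### 5.2 Holevo Information and Multiparameter Fisher Information

Let $\Theta$ be a compact connected Riemannian manifold of positive dimension and without boundary. Let $\Delta\ge0$ be its Laplace–Beltrami operator. A *smooth ensemble* consists of a smooth positive probability density $p$ on $\Theta$ and a smooth family of positive definite density matrices $\omega_\theta$ of any finite size. Its Holevo information is defined with integrals in place of sums.

In a local orthonormal frame $(\partial_a)$, the symmetric logarithmic derivatives are the Hermitian solutions $L_a$ of $\partial_a\omega=\frac12(L_a\omega+\omega L_a)$. The total Fisher information of the prior and the states is

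$$\mathcal I:=\int_\Theta\Big(|\nabla\log p|^2+\sum_a\mathrm{Tr}(\omega_\theta L_a^2)\Big)p\,d\theta .$$

The sum over $a$ is the trace of the quantum Fisher information matrix, which measures the infinitesimal loss of fidelity.

**Theorem 4 (Sharp Fisher Information Bound).** *Every smooth ensemble satisfies*

$$\chi\le\log\mathrm{Tr}\,e^{-t\Delta}+\frac t4\,\mathcal I\qquad\text{for all }t>0.\tag{8}$$

*Given $E>0$, let $\rho_t=e^{-t\Delta}/\mathrm{Tr}\,e^{-t\Delta}$, with $t$ chosen so that $\mathrm{Tr}(\rho_t\Delta)=E$. Then the supremum of $\chi$ over smooth ensembles with $\mathcal I\le4E$ equals $S(\rho_t)$.*

*Proof.* See Appendix A.6.

For example, take $\Theta=SU(2)$, the uniform prior, and $\omega_g=U_g\omega U_g^*$ for a unitary representation $U$ and a state $\omega\succ0$. Let $J_x,J_y,J_z$ be the quantum Fisher informations of $\omega$ for rotations about the three axes. Then (8) bounds the relative entropy of asymmetry of $\omega$:

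$$S\Big(\int\omega_g\,dg\Big)-S(\omega)\le\inf_{t>0}\Big\{\log\!\!\sum_{j=0,\frac12,1,\dots}\!\!(2j+1)^2e^{-tj(j+1)}+\frac t4(J_x+J_y+J_z)\Big\}.$$

## 6 Numerical Examples

All values below are evaluations of closed forms, in nats and with uniform priors.

**Comparison with earlier bounds.** Table 1 compares (6) with (7).

| $n$ | $\bar F$ | Bound (7) | Exact maximum (6) |
|---|---|---|---|
| 4 | 0.5 | 1.29 | 1.07 |
| 4 | 0.9 | 0.92 | 0.35 |
| 16 | 0.9 | 2.05 | 0.57 |

*Table 1: Upper bounds on $\chi$ at average fidelity $\bar F$.*

**Completion is needed even when $G$ is PSD.** Take four real unit vectors whose overlaps around a 4-cycle are $\frac12,\frac12,\frac12,-\frac12$, with opposite vectors orthogonal. Their Gram matrix has the eigenvalues $1\pm1/\sqrt2$, each twice, so

$$\chi=\log2+h\big(\tfrac{2-\sqrt2}{4}\big)\approx1.110.$$

The matrix $G$ has spectrum $(\frac12,\frac14,\frac14,0)$, so $S(G)\approx1.040$ is not an upper bound. For $f=[F_{ij}]$, the conditions (1) identify $K^\star$ as the tensor square of $\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, up to relabeling. The true maximum is therefore $2h(1/4)\approx1.125$.

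**Powers of the fidelity do not restore positivity.** Let $v_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)^\top$ and $\omega_j=(1-t)\oplus t\,v_jv_j^*$ on $\mathbb C\oplus\mathbb C^2$, for $j=0,\dots,3$. Then $F_{ij}=1-t+t|\langle v_i,v_j\rangle|$. For every $s>0$, the matrix $[F_{ij}^s]$ has the eigenvalue

$$1+(1-t)^s-2\big(1-t+t/\sqrt2\big)^s=(1-\sqrt2)st+O(t^2),$$

which is negative for small $t$. In particular, the squared-fidelity matrix of four states can be indefinite, contrary to what the numerical evidence in [5, Section 4] suggested.

**Purifications cannot give our bound.** For the same four states, choose any purifications. By monotonicity of the fidelity $F$, the top eigenvalue of their average is at most $\max_\sigma\frac14\sum_jF(\sigma,\omega_j)^2$. By monotonicity again, we may take $\sigma=(1-u)\oplus u\sigma'$. The Cauchy–Schwarz inequality gives

$$F(\sigma,\omega_j)^2\le1-t+t\langle v_j,\sigma'v_j\rangle,$$

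and the right side averages to $1-t/2$. The purification bound of [4] is therefore at least $h(t/2)$. In contrast, (6) applies with $\delta=(3-\sqrt2)t/4<0.4\,t$, and is strictly smaller than $h(t/2)$ for small $t$.

## References

[1] A. S. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.* 9, 1973.

[2] A. Uhlmann. The "transition probability" in the state space of a ∗-algebra. *Rep. Math. Phys.* 9, 1976.

[3] R. Jain and A. Nayak. Accessible versus Holevo information for a binary random variable. arXiv:quant-ph/0603278.

[4] W. Roga, M. Fannes and K. Życzkowski. Universal bounds for the Holevo quantity, coherent information, and the Jensen–Shannon divergence. *Phys. Rev. Lett.* 105, 2010.

[5] M. Fannes, F. de Melo, W. Roga and K. Życzkowski. Matrices of fidelities for ensembles of quantum states and the Holevo quantity. *Quantum Inf. Comput.* 12, 2012. Section numbers refer to arXiv:1104.2271.

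[6] Y. Wu and F. Farnia. The maximum von Neumann entropy principle: Theory and applications in machine learning. arXiv:2602.02117.

[7] R. Jozsa and J. Schlienz. Distinguishability of states and von Neumann entropy. arXiv:quant-ph/9911009.

[8] R. Nasser and J. M. Renes. Polar codes for arbitrary classical-quantum channels and arbitrary cq-MACs. arXiv:1701.03397.

[9] A. Mandal and H. D. Pfister. Belief propagation with quantum messages for symmetric q-ary pure-state channels. arXiv:2601.21330.

[10] T. Nuradha, H. K. Mishra, F. Leditzky and M. M. Wilde. Multivariate fidelities. arXiv:2404.16101.

[11] W. Górecki, X. Lu, C. Macchiavello and L. Maccone. Mutual information bounded by Fisher information. arXiv:2403.10248.

[12] P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32, 2004.

[13] A. Uhlmann. Parallel transport and "quantum holonomy" along density operators. *Rep. Math. Phys.* 24, 1986.

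[14] H. Hess, R. Schrader and D. A. Uhlenbrock. Kato's inequality and the spectral distribution of Laplacians on compact Riemannian manifolds. *J. Differential Geom.* 15, 1980.

[15] R. L. Frank and E. H. Lieb. Entropy and the uncertainty principle. *Ann. Henri Poincaré* 13, 2012.

[16] W. So. Equality cases in matrix exponential inequalities. *SIAM J. Matrix Anal. Appl.* 13, 1992.

[17] H. Araki. On an inequality of Lieb and Thirring. *Lett. Math. Phys.* 19, 1990.

[18] M. B. Ruskai. Inequalities for traces on von Neumann algebras. *Comm. Math. Phys.* 26, 1972.

[19] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel. On quantum Rényi entropies: A new generalization and some properties. *J. Math. Phys.* 54, 2013.

[20] M. M. Wilde, A. Winter and D. Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy. *Comm. Math. Phys.* 331, 2014.

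[21] M. Mosonyi and T. Ogawa. Strong converse exponent for classical-quantum channel coding. *Comm. Math. Phys.* 355, 2017.

[22] S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.* 54, 2013.

[23] R. L. Frank and E. H. Lieb. Monotonicity of a relative Rényi entropy. *J. Math. Phys.* 54, 2013.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Existence and uniqueness follow from compactness and strict concavity.

Suppose that $\rho^\star$ is singular, and consider $(1-s)\rho^\star+s\rho_{p,K_0}\in\Gamma_f$. Each eigenvalue moves by $O(s)$, and all eigenvalues are at least $cs$ for some $c>0$. The entropy therefore increases by at least $cs\log(1/s)-O(s)$, which is positive for small $s$. Hence $\rho^\star\succ0$.

For $i\ne j$, add a small $\varepsilon$ to $K^\star_{ij}$ and $K^\star_{ji}$. The result lies in $\mathcal K_f$ for $\varepsilon>0$, and also for $\varepsilon<0$ if $K^\star_{ij}>f_{ij}$. The derivative of the entropy at $\varepsilon=0$ is $-2\sqrt{p_ip_j}\,H^\star_{ij}$. This proves (1).

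Conversely, suppose that an element $\rho^\star\in\Gamma_f$ satisfies (1). For every $\rho\in\Gamma_f$ and $\sigma\succ0$,

$$S(\rho)\le L_{\log}(\rho,\rho^\star)\le-\sum_{i,j}H^\star_{ij}\sqrt{p_ip_j}\,f_{ij}=S(\rho^\star)\le L_{\log}(\rho^\star,\sigma).\tag{9}$$

The outer inequalities are the Gibbs principle, and the middle relations follow from (1). Thus $\rho^\star$ is the maximizer and $(\rho^\star,\rho^\star)$ is a saddle point. ∎

### A.2 Proof of Theorem 1

Let $\mathcal R_i$ be the support of $\omega_i$, and let $X_i:\mathcal R_i\to\mathcal H$ be the restriction of $\omega_i^{1/2}$. Then $X_iX_i^*=\omega_i$. The operator $\tau_i:=X_i^*X_i$ is a positive definite density matrix on $\mathcal R_i$, and $S(\tau_i)=S(\omega_i)$.

Take the polar decompositions $X_i^*X_j=U_{ij}|X_i^*X_j|$, where the partial isometry $U_{ij}:\mathcal R_j\to\mathcal R_i$ vanishes on $\ker X_i^*X_j$. Then

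$$U_{ii}=I,\qquad U_{ji}=U_{ij}^*,\qquad\|U_{ij}\|\le1,\qquad\mathrm{Tr}(X_j^*X_iU_{ij})=F_{ij}.\tag{10}$$

For a real symmetric $H$, let $H^U$ be the Hermitian operator on $\mathcal R=\bigoplus_i\mathcal R_i$ with blocks $H_{ij}U_{ij}$. We need the following discrete form of the diamagnetic inequality.

**Lemma 2.** *If $H$ is admissible, then $\|(e^{H^U})_{ii}\|\le(e^H)_{ii}$ for every $i$.*

*Proof.* Adding a multiple of $I$ to $H$ scales both sides equally, so we may assume that all entries of $H$ are nonnegative. Expanding over closed walks gives

$$(e^{H^U})_{ii}=\sum_{k\ge0}\frac1{k!}\sum_{i=i_0,i_1,\dots,i_k=i}H_{i_0i_1}\cdots H_{i_{k-1}i_k}\;U_{i_0i_1}\cdots U_{i_{k-1}i_k}.\tag{11}$$

Each operator product is a contraction. The scalar weights are nonnegative and sum to $(e^H)_{ii}$. ∎

Now define

$$X=[\sqrt{p_1}X_1,\dots,\sqrt{p_n}X_n]:\mathcal R\to\mathcal H,\qquad M=X^*X,\qquad T=\bigoplus_i\tau_i.$$

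Since $XX^*=\bar\omega$, the operator $M$ is a density matrix with $S(M)=S(\bar\omega)$. Its diagonal blocks are $p_i\tau_i$. Together with (10), this gives

$$\chi(\mathcal E)=S(M)+\mathrm{Tr}(M\log T),\qquad\mathrm{Tr}(MH^U)=\sum_{i,j}H_{ij}\sqrt{p_ip_j}\,F_{ij}.$$

Apply the Gibbs principle, the Golden–Thompson inequality and Lemma 2, in this order:

$$\begin{aligned}\chi(\mathcal E)+\mathrm{Tr}(MH^U)&\le\log\mathrm{Tr}\,e^{H^U+\log T}\\&\le\log\sum_i\mathrm{Tr}\big[(e^{H^U})_{ii}\,\tau_i\big]\\&\le\log\sum_i(e^H)_{ii}.\end{aligned}\tag{12}$$

This is (2). ∎

### A.3 Proof of Theorem 2

**Item 1.** Apply Theorem 1 with $H=H^\star$, for which $\mathrm{Tr}\,e^{H}=1$. By admissibility and (9), every feasible ensemble satisfies

$$\chi(\mathcal E)\le-\sum_{i,j}H^\star_{ij}\sqrt{p_ip_j}\,F_{ij}\le-\sum_{i,j}H^\star_{ij}\sqrt{p_ip_j}\,f_{ij}=S(\rho^\star).$$

The ensemble $\mathcal E_{K^\star}$ attains this value. Theorem 1, applied to $\mathcal E_{K^\star}$, shows that every admissible $H$ gives at least $S(\rho^\star)$ on the right of (3). The choice $H^\star$ gives equality.

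**Item 2.** Ensembles of the stated form have the same fidelities and Holevo information as $\mathcal E_{K^\star}$, so they are maximizers. Conversely, let $\mathcal E$ be a maximizer. Then all three inequalities in (12) are equalities for $H=H^\star$.

Call a pair $i\ne j$ *active* if $H_{ij}>0$. The matrix $\rho^\star=e^H$ is block diagonal with respect to the components of the active graph. Since $\rho^\star_{ij}>0$ whenever $f_{ij}>0$, the active graph is connected.

Consider the third equality in (12). By (11), every product $W$ of the $U$'s along a closed active walk at $i$ satisfies $\mathrm{Re}\,\mathrm{Tr}(\tau_iW)=1$. As $W$ is a contraction,

$$\mathrm{Tr}\big[\tau_i(I-W)^*(I-W)\big]\le2-2\,\mathrm{Re}\,\mathrm{Tr}(\tau_iW)=0.$$

Since $\tau_i\succ0$, we get $W=I$. Walks of length two now show that $U_{ij}$ is unitary on active pairs.

Let $W_i:\mathcal R_i\to\mathcal R_1$ be the product along an active path from $1$ to $i$. Then $W_iU_{ij}W_j^*=I$ on active pairs. Replacing $X_i$ by $X_iW_i^*$ leaves $\omega_i$ unchanged, and conjugates $M$, $T$ and $H^U$ by the same unitary. We may therefore assume that $\mathcal R=\mathbb C^n\otimes\mathcal R_1$ and $H^U=H\otimes I$.

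Equality in Golden–Thompson says that $H\otimes I$ commutes with $T$. Hence $\tau_i=\tau_j$ on active pairs, so $T=I\otimes\tau$ for a single $\tau$. Equality in the Gibbs principle then gives $X^*X=\rho^\star\otimes\tau$. Thus $X=V\big((\rho^\star)^{1/2}\otimes\tau^{1/2}\big)$ for an isometry $V$.

The $i$-th block column of this identity gives $\omega_i=V(\psi_i\psi_i^*\otimes\tau)V^*$, where $\psi_i=p_i^{-1/2}(\rho^\star)^{1/2}e_i$. These vectors have Gram matrix $K^\star$. Any other such vectors differ by an orthogonal map, which can be absorbed into $V$. ∎

### A.4 Proof of Theorem 3

Note that $q>1$ and $\beta=q/(q+1)\in(1/2,1)$. Keep $X_i$ and $U_{ij}$ from Appendix A.2. Set $w_i=p_i^{1/\alpha}$ and $Z=[\sqrt{w_1}X_1,\dots,\sqrt{w_n}X_n]$.

**A dual formula.** We first derive a form of the duality of [19,22]. For $A\succeq0$, Hölder's inequality gives

$$\|A\|_\beta=\inf_\sigma\mathrm{Tr}(\sigma^{-1/q}A),\tag{13}$$

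with the infimum approached at $\sigma\propto A^\beta$. In particular, $\|\cdot\|_\beta$ is superadditive on PSD matrices.

Let $\mathcal Y$ be the set of block-diagonal $Y\succeq0$ on $\mathcal R$ with $\mathrm{Tr}\,Y^q\le1$. By duality of the Schatten norms of orders $\alpha$ and $q$,

$$e^{\chi_\alpha/q}=\inf_\sigma\Big\|\bigoplus_iw_iX_i^*\sigma^{-1/q}X_i\Big\|_\alpha=\inf_\sigma\max_{Y\in\mathcal Y}\mathrm{Tr}(\sigma^{-1/q}ZYZ^*).$$

The last trace is linear in $Y$. It is convex in $\sigma$ because $x^{-1/q}$ is operator convex. Since $\mathcal Y$ is compact and convex, Sion's minimax theorem and (13) give

$$e^{\chi_\alpha(\mathcal E)/q}=\max_{Y\in\mathcal Y}\|ZYZ^*\|_\beta.\tag{14}$$

**The best kernel.** For $\mathcal E_K$, the blocks of $Y$ are scalars $y_i$. The operator $ZYZ^*$ then has the same nonzero spectrum as

$$R(K,y):=\big[\sqrt{y_iw_iy_jw_j}\,K_{ij}\big].$$

Choose $(K,y)$ maximizing $\mathrm{Tr}\,R(K,y)^\beta$ over $K\in\mathcal K_f$ and $y\ge0$ with $\sum_iy_i^q=1$. Write $R$ for the optimal matrix and $c=\mathrm{Tr}\,R^\beta$. By (14), $\max_{K'\in\mathcal K_f}e^{\chi_\alpha(\mathcal E_{K'})/q}=c^{1/\beta}$.

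Every $y_i$ is positive. Indeed, if $y_i=0$, replace $y$ by $(1-s^q)^{1/q}y+se_i$. By superadditivity, the new value of $\|ZYZ^*\|_\beta$ is at least $(1-s^q)^{1/q}c^{1/\beta}+sw_i$. This exceeds $c^{1/\beta}$ for small $s$, because $q>1$.

Next, $K\succ0$. Otherwise, moving to $(1-s)K+sK_0$ would gain order $s^\beta$ and lose only $O(s)$, as in Appendix A.1.

Put $B=R^{\beta-1}\succ0$. Varying the off-diagonal entries of $K$ gives

$$B_{ij}\le0\quad(i\ne j),\qquad B_{ij}(K_{ij}-f_{ij})=0.\tag{15}$$

Since $y_i\,\partial_{y_i}\mathrm{Tr}\,R^\beta=\beta(R^\beta)_{ii}$, the Lagrange condition for $y$ gives

$$(B^{-q})_{ii}=(R^\beta)_{ii}=c\,y_i^q.\tag{16}$$

**The bound for mixed states.** Now let $\mathcal E$ be any feasible ensemble. For a nonzero $v=(v_i)\in\mathcal R$, the signs in (15) give $\langle v,B^Uv\rangle\ge\sum_{i,j}B_{ij}\|v_i\|\|v_j\|>0$. Hence $B^U\succ0$, and

$$(B^U)^{-q}=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}e^{-tB^U}dt.$$

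The matrix $-tB$ is admissible, so Lemma 2 and (16) yield

$$\big\|\big((B^U)^{-q}\big)_{ii}\big\|\le c\,y_i^q.\tag{17}$$

Let $D=\bigoplus_iy_iI$ and $Y\in\mathcal Y$. These two operators commute, so $ZY^{1/2}=C_1C_2$ with

$$C_1=ZD^{1/2}(B^U)^{1/2},\qquad C_2=(B^U)^{-1/2}(D^{-1}Y)^{1/2}.$$

By (10), feasibility and (15),

$$\|C_1\|_2^2=\sum_{i,j}B_{ij}\sqrt{y_iw_iy_jw_j}\,F_{ij}\le\sum_{i,j}B_{ij}\sqrt{y_iw_iy_jw_j}\,f_{ij}=\mathrm{Tr}(BR)=c.$$

By Araki–Lieb–Thirring and (17),

$$\|C_2\|_{2q}^{2q}\le\mathrm{Tr}\big[(D^{-1}Y)^q(B^U)^{-q}\big]\le c\,\mathrm{Tr}\,Y^q\le c.$$

Since $\frac1{2\beta}=\frac12+\frac1{2q}$, Hölder's inequality gives

$$\|ZYZ^*\|_\beta=\|C_1C_2\|_{2\beta}^2\le c^{1+1/q}=c^{1/\beta}.$$

With (14), this proves the first equality in (4).

For the second equality, write $R(K,y)=s\rho_{r,K}$, where $sr_i=y_iw_i$ and $r$ is a probability vector. The condition $\sum_iy_i^q=1$ becomes $s^q\sum_ir_i^qp_i^{1-q}=1$. Moreover, $q\log\|R(K,y)\|_\beta=q\log s+S_\beta(\rho_{r,K})$, which proves (4). The capacity statement follows because $\sum_ir_i^qp_i^{1-q}\ge1$, with equality approached as $p\to r$. ∎

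### A.5 Proof of Proposition 1

Let $m=\alpha/(1-\alpha)>1$, and let $\beta=m/(m-1)$ be its conjugate exponent. Put $Q(\mathcal E)=e^{(\alpha-1)\chi_\alpha(\mathcal E)}$. Since $\alpha<1$, a smaller $Q$ means a larger $\chi_\alpha$.

For a pure ensemble with uniform prior, the inequalities of Jensen and Hölder give

$$Q=\sup_\sigma\frac1n\sum_i\langle\psi_i,\sigma^{1/m}\psi_i\rangle^\alpha\le\|\bar\omega\|_\beta^\alpha.\tag{18}$$

Equality holds if the Gram matrix $K$ is circulant. Indeed, for $\sigma\propto\bar\omega^\beta$ the inner products are proportional to $(K^\beta)_{ii}$, which does not depend on $i$.

**Choice of $n$.** Let $u(\theta)=\max(\cos\theta,0)^m$ and $\theta_k=(2k+1)\pi/n$. Define

$$A=\sum_{k=0}^{n-1}u(2\pi k/n),\qquad A'=\sum_{k=0}^{n-1}u(\theta_k).$$

By Cauchy's cosine integral and the reflection formula, the Fourier coefficients of $u$ satisfy, as $k\to\infty$,

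$$\hat u(k)=\frac{\Gamma(m+1)}{2^{m+1}\,\Gamma(1+\frac{m+k}2)\,\Gamma(1+\frac{m-k}2)}=\Big(\frac{\Gamma(m+1)}{\pi}+o(1)\Big)\frac{\sin\frac{\pi(k-m)}2}{k^{m+1}}.$$

The Fourier series converges absolutely, so

$$A'-A=-4n\sum_{l\ge1\text{ odd}}\hat u(ln).$$

In some residue class of $n$ modulo $4$ we have $\sin\frac{\pi(n-m)}2\le-1/\sqrt2$. Also, $\sum_{l\ge3\text{ odd}}l^{-m-1}\le\pi^2/8-1<1/4$. The term $l=1$ therefore dominates, and $A'>A$ for all large $n$ in this class. Fix such an $n$.

**The ensemble.** Let $\lambda'$ be the probability vector proportional to $\max(\cos\theta_k,0)^{m-1}$. Define

$$\varphi_j=\sum_k\sqrt{\lambda'_k}\,e^{\mathrm ij\theta_k}e_k,\qquad a=\sum_k\lambda'_k\cos\theta_k=\|\lambda'\|_\beta\,(A')^{1/m}\in(0,1).$$

Then $\langle\varphi_j,\varphi_{j+1}\rangle=a$ and $\varphi_n=-\varphi_0$. Let $f$ equal $a$ on the edges of the $n$-cycle and $0$ on all other pairs of distinct labels. The uniform ensemble $\mathcal E$ of $\varphi_0,\dots,\varphi_{n-1}$ is feasible, and its average state is $\mathrm{diag}(\lambda')$. By (18), $Q(\mathcal E)\le a^\alpha(A')^{-\alpha/m}$.

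**Comparison with kernels.** Let $K\in\mathcal K_f$ have vectors $\psi_i$, with indices modulo $n$. The vectors $n^{-1/2}\sum_k\psi_{i+k}\otimes e_k$ have a circulant Gram matrix $\bar K\in\mathcal K_f$.

For $\alpha\in[1/2,1)$, the trace in the definition of $\chi_\alpha$ does not decrease when one channel is applied to both $\omega_i$ and $\sigma$ [23]. Dephasing the second tensor factor turns $\sigma$ into $\bigoplus_ks_k\sigma_k$, where $s$ is a probability vector and each $\sigma_k$ is a density matrix. Therefore

$$Q(\mathcal E_{\bar K})\le\max_s\sum_kn^{-\alpha}s_k^{1-\alpha}\,Q(\mathcal E_K)=Q(\mathcal E_K).$$

Let $\lambda$ list the eigenvalues of $\bar K/n$ in Fourier order. Then

$$a\le\bar K_{01}=\sum_k\lambda_k\cos(2\pi k/n)\le\|\lambda\|_\beta\,A^{1/m}.$$

The equality case of (18) now gives

$$Q(\mathcal E_K)\ge a^\alpha A^{-\alpha/m}>a^\alpha(A')^{-\alpha/m}\ge Q(\mathcal E).$$

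The gap does not depend on $K$, which proves the proposition. ∎

### A.6 Proof of Theorem 4

We use the following result of [14]. Let $A$ be a smooth one-form on $\Theta$ with values in the anti-Hermitian $N\times N$ matrices, and let $\Delta_A=(d+A)^*(d+A)$ act on $L^2(\Theta;\mathbb C^N)$. Then the smooth integral kernels $k^A_t$ of $e^{-t\Delta_A}$ and $k_t$ of $e^{-t\Delta}$ satisfy

$$\|k_t^A(\theta,\eta)\|\le k_t(\theta,\eta).\tag{19}$$

**Upper bound.** Let the states act on $\mathbb C^N$, and take Uhlmann's connection

$$A_a=\omega^{-1/2}\big(\partial_a\omega^{1/2}-\tfrac12L_a\omega^{1/2}\big).$$

It is anti-Hermitian, because

$$\omega^{1/2}(A_a+A_a^*)\omega^{1/2}=\partial_a\omega-\tfrac12(L_a\omega+\omega L_a)=0.$$

Taking the adjoint of $\omega^{1/2}A_a=\partial_a\omega^{1/2}-\frac12L_a\omega^{1/2}$ gives

$$(\partial_a+A_a)\,\omega^{1/2}=\tfrac12\,\omega^{1/2}L_a.\tag{20}$$

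Define $X^*:\mathbb C^N\to L^2(\Theta;\mathbb C^N)$ by $(X^*v)(\theta)=\sqrt{p(\theta)}\,\omega_\theta^{1/2}v$. Then $XX^*=\bar\omega$, and $M=X^*X$ is a finite-rank density operator whose range consists of smooth functions.

Let $T$ be multiplication by $\omega_\theta$. Its logarithm is bounded because $\Theta$ is compact. As before, $\chi=S(M)+\mathrm{Tr}(M\log T)$. By (20) and $\mathrm{Tr}(\omega L_a)=0$,

$$\mathrm{Tr}(M\Delta_A)=\frac14\int\sum_a\big\|\omega^{1/2}(\partial_a\log p+L_a)\big\|_2^2\;p\,d\theta=\frac{\mathcal I}4.$$

The Gibbs principle, Golden–Thompson and (19) now give

$$\chi-\frac t4\mathcal I\le\log\mathrm{Tr}\,e^{-t\Delta_A+\log T}\le\log\int\mathrm{Tr}\big[k_t^A(\theta,\theta)\,\omega_\theta\big]d\theta\le\log\mathrm{Tr}\,e^{-t\Delta}.$$

This proves (8).

**Sharpness.** The function $t\mapsto\mathrm{Tr}(\rho_t\Delta)$ decreases continuously from $\infty$ to $0$, so the required $t$ exists. If $\mathcal I\le4E$, then (8) gives $\chi\le\log\mathrm{Tr}\,e^{-t\Delta}+tE=S(\rho_t)$.

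For the reverse inequality, let $\phi_1,\phi_2,\dots$ be a real orthonormal eigenbasis of $\Delta$, with eigenvalues $0=\mu_1<\mu_2\le\cdots$. For $N\ge2$, let $(\lambda_k)_{k\le N}$ be the probability vector proportional to $e^{-t\mu_k}$. Truncation lowers the mean, so $\sum_k\lambda_k\mu_k\le E$. Define

$$\Psi_\theta=\sum_{k\le N}\sqrt{\lambda_k}\,\phi_k(\theta)\,e_k,\qquad p(\theta)=\|\Psi_\theta\|^2,\qquad\psi_\theta=\frac{\Psi_\theta}{\|\Psi_\theta\|}.$$

The density $p$ is positive because $\phi_1$ is a nonzero constant. Take $\omega_\theta=(1-\varepsilon)\psi_\theta\psi_\theta^*+\varepsilon I/N$ with $0<\varepsilon<1$. Since $\psi_\theta$ is real, $\partial_a\psi\perp\psi$, and solving for $L_a$ gives

$$\mathrm{Tr}(\omega L_a^2)=\frac{4(1-\varepsilon)^2}{1-\varepsilon+2\varepsilon/N}\,\|\partial_a\psi\|^2\le4\|\partial_a\psi\|^2.$$

Hence

$$\mathcal I\le4\int\sum_a\|\partial_a\Psi\|^2d\theta=4\sum_k\lambda_k\mu_k\le4E.$$

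Finally, $\int\Psi_\theta\Psi_\theta^*\,d\theta=\mathrm{diag}(\lambda)$, so $\chi\to-\sum_k\lambda_k\log\lambda_k$ as $\varepsilon\to0$. This entropy tends to $S(\rho_t)$ as $N\to\infty$. ∎
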